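# The Limits of Adaptive Prompt Experts: One Head per Patch

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Adaptive Prompt Tuning (VAPT) builds each prompt by mixing the patch tokens linearly and passing the mixture through a shared MLP. We ask what one frozen attention layer with a linear classifier can express in this way when the prompt length and the MLP width are unlimited. The answer is an exact threshold in the number of attention heads. For generic frozen weights, **$M$ heads solve every classification task whose label is determined by $M$ patches**, however complicated its decision boundary. Conversely, **no layer with $M$ heads recognizes the orientation of $M+1$ patches**, even if its attention weights are also tuned. Hence, when the patch dimension is at least the number of patches $N$, the layer is a universal classifier if and only if $M\ge N$. With static prompts, or with a bounded number of adaptive ones, no number of heads suffices. The lower bound is a reflection argument on the orthogonal group. The upper bound combines the holonomic approximation theorem of differential topology with a covering argument of Kolmogorov type.

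## 1 Introduction

Visual Prompt Tuning (VPT) adapts a frozen Vision Transformer by adding learned tokens to its input (Jia et al., 2022). If an attention head is read as a mixture of experts, these tokens are additional *prompt experts* (Le et al., 2024). Le et al. (2026) observed that such experts are constant functions, and introduced VAPT to make them depend on the image. To save parameters, VAPT first applies a *token-wise projector*, which takes a linear combination of the tokens. It then applies a *feature projector*, an MLP shared by all prompts.

Expressiveness motivates this design, but the accompanying theory concerns parameter estimation. That theory also replaces the factorized first layer of the prompt generator with an unconstrained matrix. It therefore leaves the effect of the factorization open.

> **(Q)** *Which tasks can a VAPT layer solve when it may use any number of prompts and a feature projector of any width?*

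We show that the limiting resource is the number of heads in the frozen backbone, which prompt tuning cannot change. Exact head counts were recently found for parity and other symmetric Boolean functions in ordinary attention (Hsu & Xu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). Those lower bounds do not apply to VAPT, which solves every finite task with one head. Our lower bound holds for this larger class of models, and our matching upper bound holds for all tasks.

**Contributions.** **1.** We show that with $M$ heads, no choice of prompts, projectors or attention weights separates rotations from reflections in dimension $M+1$. **2.** We prove that $M$ generic frozen heads solve every task determined by $M$ linear mixtures of patches, so the threshold is exact. **3.** We show that additional heads cannot replace additional adaptive prompts. **4.** We bound the number of heads needed for uniform approximation, and give an explicit construction of the determinant with the optimal number of heads.

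**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathrm O(p)$ for the group of orthogonal $p\times p$ matrices. The rows of a matrix $Z$ are $z_1^\top,z_2^\top,\dots$, so that $Z^\top\alpha=\sum_k\alpha_kz_k$. For a multi-index $\beta$, $\partial^\beta$ is the corresponding derivative of order $|\beta|$. The coefficient of $t^k$ in a power series $w$ is $[t^k]w$.

## 2 Background

Section 2.1 specifies the layer, and Section 2.2 introduces the functions used to analyze it. Appendix C discusses earlier work.

### 2.1 Visual Adaptive Prompt Tuning

An input is a matrix $Z\in\mathbb R^{N\times q}$ of $N\ge2$ patches. Its tokens are
$$x_k=\pi_k+Ez_k\in\mathbb R^d,\qquad k\in[N],$$
where $E\in\mathbb R^{d\times q}$ is the patch embedding and the $\pi_k$ are position embeddings. There is also a constant class token $x_0$. VAPT appends the prompts
$$P_j(Z)=g\Big(\sum_{k=1}^N\alpha_{j,k}x_k\Big),\qquad g(y)=W^{(2)}\sigma(W^{(1)}y),\qquad j\in[N_p].\tag{1}$$
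Here $\alpha_j\in\mathbb R^N$, $W^{(1)}\in\mathbb R^{r\times d}$, $W^{(2)}\in\mathbb R^{d\times r}$, and $\sigma$ is the ReLU. The channel-wise convolution of Le et al. (2026) is linear and identical in all channels, so it can be absorbed into $\alpha_j$.

The layer has $M$ heads of dimension $d_v=d/M$, with weights $W_m^Q,W_m^K,W_m^V$ and $W^O$. A linear classifier with weight $c$ and bias $c_0$ reads the output at the class token. Let $c_m$ be the $m$-th block of $W^Oc$, and put
$$a_m=W_m^K{W_m^Q}^{\top}x_0/\sqrt{d_v},\qquad b_m=W_m^Vc_m.$$
The resulting *predictor* is
$$F(Z)=c_0+\sum_{m=1}^M\frac{\sum_{x}\exp(a_m^\top x)\,b_m^\top x}{\sum_{x}\exp(a_m^\top x)},\tag{2}$$
where $x$ runs through $x_0,\dots,x_N,P_1(Z),\dots,P_{N_p}(Z)$. A residual connection only changes $c_0$.

### 2.2 Ridge Functions

In this paper, a *ridge function* is a map $Z\mapsto\phi(Z^\top\alpha)$, with direction $\alpha\in\mathbb R^N$ and continuous profile $\phi:\mathbb R^q\to\mathbb R$. We write $\mathcal R$ for the space of finite sums of ridge functions. A function $u\in\mathcal R$ is *admissible* on a compact set if it is positive there and is a sum of ridge functions that are each nonnegative there.

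## 3 Motivation

**Adaptive Prompt Experts Meet Ridge Functions.** A pre-trained expert in Equation (2) sees at most one patch, and a prompt expert sees one mixture $Z^\top\alpha_j$. After absorbing $c_0$ into the first numerator, every predictor therefore has the form
$$F=\sum_{m=1}^M\frac{v_m}{u_m},\qquad v_m\in\mathcal R,\quad u_m\text{ admissible}.\tag{3}$$
This form persists if static prompts are added, or if each prompt has its own continuous feature projector.

**Finite Tasks Give No Obstruction.** For generic $\alpha$, the map $Z\mapsto Z^\top\alpha$ is injective on a given finite set. One ridge function thus fits any labels on that set, including parity. A task that is hard for VAPT must have infinitely many inputs.

**Orientation Is Invisible to One Mixture.** Let $Z$ be a uniformly random rotation of the plane, or a uniformly random reflection. In both cases $Z^\top\alpha$ is uniform on the same circle. Every $v\in\mathcal R$ therefore has the same mean on the two classes, and a single ratio $v/u$ cannot separate them. Adding $M$ ratios creates products of $M$ ridge functions. The next section determines how much these products help.

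## 4 The Head Threshold of VAPT

**Problem Setup.** A *task* is a pair of disjoint compact sets $\mathcal X_+,\mathcal X_-\subset\mathbb R^{N\times q}$. We write $\mathcal X$ for their union and $Y=\pm1$ for the label. A predictor *solves* the task if $YF>0$ on $\mathcal X$.

A task has *order at most $p$* if some $A\in\mathbb R^{N\times p}$ satisfies
$$A^\top\mathcal X_+\cap A^\top\mathcal X_-=\emptyset.$$
This holds whenever $p$ given patches determine the label. Every task has order at most $N$.

For $p\le\min(N,q)$, the *orientation task* of size $p$ consists of the inputs
$$Z(O)=\begin{pmatrix}O&0\\0&0\end{pmatrix},\qquad O\in\mathrm O(p),$$
with label $Y=\det O$. It has order at most $p$.

**Theorem 1.** *Let $M<p\le\min(N,q)$. No function of the form (3) solves the orientation task of size $p$. In particular, no predictor does, whatever its attention weights, prompt length and continuous feature projectors.*

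The converse uses two conditions on the frozen backbone.

*(A.1) (Position information)* The matrix $E$ is injective, and the images of $\pi_1,\dots,\pi_N$ in $\mathbb R^d/\operatorname{range}(E)$ span at least two dimensions.

*(A.2) (Independent heads)* For some $c$, the vectors $a_1,\dots,a_M,b_1,\dots,b_M$ are linearly independent.

If $d\ge q+2$ and $d_v\ge2$, both conditions hold outside the zero set of a nonzero polynomial in the backbone parameters. They thus hold for almost every backbone.

**Theorem 2.** *Fix a backbone satisfying (A.1) and (A.2). Every task of order at most $M$ is solved by a predictor (2), for some prompt length $N_p$ and width $r$.*

**Corollary 1.** *Under (A.1) and (A.2), let $1\le p\le\min(N,q)$. The layer solves all tasks of order at most $p$ if and only if $M\ge p$. If $N\le q$, it solves all tasks if and only if $M\ge N$.*

**Implications for Adaptive Prompting.** Consider the dimensions of ViT-L/16: $N=196$, $q=768$, $d=1024$ and $M=16$. A generic layer (2) of this size solves every task on 16 patches, and fails on an explicit task on 17.

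The failure comes from the factorization in Equation (1). With an unconstrained first layer, as in the regression model of Le et al. (2026), one prompt would be an arbitrary shallow ReLU network of the whole input, and one head would suffice.

**Why $p$ Heads Suffice.** The space $\mathcal R$ is not closed under multiplication. We show that an element of $\mathcal R$ can nevertheless be multiplied approximately by any continuous function of one patch, provided that this patch avoids a thin band beside a suitably crumpled hypersurface. There are arbitrarily many disjoint bands to choose from.

A function of $p$ patches requires $p-1$ such multiplications. We give each head its own bands, and use its softmax denominator to silence it on them. Each of the $p-1$ patches silences at most one head, so one of $p$ heads always remains.

**The Role of Prompt Length.** Theorem 2 allows $N_p$ to depend on the task. This cannot be avoided by adding heads.

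**Theorem 3.** *For all $M\ge1$ and $N_p\ge0$, there is a task of order at most two that is not solved by any predictor with $M$ heads, $N_p$ adaptive prompts and any number of static prompts. This holds for all attention weights and all continuous feature projectors.*

The case $N_p=0$ covers both VPT and full fine-tuning of the layer. For them, no number of heads solves all tasks on two patches, whereas VAPT needs two.

**Scope.** These results concern one attention layer, a constant class query and a linear classifier. Theorem 2 uses no normalization and a convolution kernel of size one. A larger kernel with one nonzero entry only crops the feature map, and the theorem then applies to the retained patches, with (A.1) imposed on them. Theorem 1 extends to layers with LayerNorm when $p<q$ (Appendix A.1). Regression and average error are treated in Appendix B.

## 5 Conclusion

Mixing tokens before the nonlinearity gives a VAPT layer an exact limit: it solves every task of order $M$, but not every task of order $M+1$ when the input dimensions admit the orientation task of that size. Two thresholds remain open. For classification with $q<p\le N$, our results give between $q$ and $p$ heads. For uniform approximation with $p\le\min(N,q)$, they give between $p$ and $\binom p2+1$. We also have no useful bound on $N_p$ or $r$ in Theorem 2, and we make no claim about training or about deep networks.

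## References

- L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.*, 1937.
- Y. Eliashberg and N. Mishachev. Holonomic approximation and Gromov's h-principle. arXiv:math/0101196, 2001.
- A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.
- D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
- M. Jia et al. Visual prompt tuning. *ECCV*, 2022.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.
- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
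- A. Kozachinskiy, T. Steifer and P. Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
- M. Le et al. Mixture of experts meets prompt-based continual learning. *NeurIPS*, 2024.
- M. Le, A. Nguyen, H. Nguyen, C. Nguyen, A. Tran and N. Ho. Revisit visual prompt tuning: The expressiveness of prompt experts. *ICLR*, 2026. arXiv:2501.18936.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- V. Lin and A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory*, 1993.
- P. MacMahon. *Combinatory Analysis*. Cambridge University Press, 1915.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. AMS*, 1965.
- A. Petrov, P. Torr and A. Bibi. When do prompting and prefix-tuning work? *ICLR*, 2024a.
- A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024b.
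- R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- K. Viswanathan, P. Dimitrov, S. Rocca and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.
- Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. Universality and limitations of prompt tuning. *NeurIPS*, 2023.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

---

# Supplement to "The Limits of Adaptive Prompt Experts: One Head per Patch"

Appendix A proves the three theorems. Appendix B gives further results, and Appendix C reviews related work.

## A Proofs

### A.1 Proof of Theorem 1

Let $U=\prod_mu_m>0$. By Equation (3),
$$UF=\sum_{m=1}^Mv_m\prod_{m'\ne m}u_{m'}\tag{4}$$
is a finite sum of products of $M$ ridge functions. At the input $Z(O)$, each product has the form $\Psi(O^\top\alpha_1,\dots,O^\top\alpha_M)$ with $\alpha_1,\dots,\alpha_M\in\mathbb R^p$.

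Since $M<p$, these vectors lie in a hyperplane through the origin. Let $H$ be the reflection in that hyperplane. The substitution $O\mapsto HO$ preserves Haar measure on $\mathrm O(p)$ and each vector $O^\top\alpha_m$, but reverses the sign of $\det O$. The product is therefore orthogonal to $\det O$. Summing over all products gives
$$\mathbb E[UYF]=0\tag{5}$$
for Haar-distributed $O$. As $U>0$, we cannot have $YF>0$ everywhere. ∎

**Layer Normalization.** Normalizing a token or prompt before attention only changes the profiles in Equation (3).

Suppose that tokens are also normalized before mixing, that $E$ is injective, and that $p<q$. Choose $R\in\mathbb R^{q\times p}$ so that the columns of $ER$ are orthonormal and orthogonal to the all-ones vector. Choose $\zeta_k$ so that $\pi_k+E\zeta_k$ is orthogonal to these columns. For $k\le p$, use the patches $z_k=\zeta_k+Ro_k$, where $o_k^\top$ is row $k$ of $O$, and keep the other patches fixed.

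The mean and variance of each token are now independent of $O$. Every mixture of normalized tokens is therefore a function of a single vector $O^\top\alpha$, and the same proof applies.

### A.2 Proof of Theorem 2

We use two propositions, proved in Appendices A.3 and A.4. The first is a converse to Equation (3).

**Proposition 1.** *Assume (A.1) and (A.2). Let $v_1,\dots,v_M\in\mathcal R$, and let $u_1,\dots,u_M$ be admissible on a compact set $\mathcal X$. Then $\sum_mv_m/u_m$ is a uniform limit on $\mathcal X$ of predictors (2). If the ridge decompositions of the $v_m$ and the nonnegative decompositions of the $u_m$ use $J$ directions in total, then $N_p=J$ suffices.*

In the second proposition, $\mathcal R$ consists of sums of ridge functions on $\mathbb R^{p\times q}$.

**Proposition 2.** *Let $Q\subset\mathbb R^q$ be a closed cube, $h\in C(Q^p)$, $\varepsilon>0$ and $n\ge1$. There exist $v_1,\dots,v_n\in\mathcal R$ and, for each $i=2,\dots,p$, pairwise disjoint compact sets $\Gamma_{i,1},\dots,\Gamma_{i,n}\subset Q$, such that $|v_m-h|<\varepsilon$ on*
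$$G_m=\{Z\in Q^p:\ z_i\notin\Gamma_{i,m}\text{ for }i=2,\dots,p\},\qquad m\in[n].$$

Consider a task of order at most $p=M$, with matrix $A$. A ridge function of $A^\top Z$ is a ridge function of $Z$. While constructing $u_m$ and $v_m$, we may therefore replace $Z$ by $A^\top Z$ and assume $\mathcal X\subset Q^p$.

Choose $h\in C(Q^p)$ equal to $Y$ on $\mathcal X$. Apply Proposition 2 with $n=p$ and $\varepsilon=1/2$. Then
$$Yv_m>1/2\quad\text{on }\mathcal X\cap G_m.$$
For each $i$, choose continuous functions $\kappa_{i,1},\dots,\kappa_{i,p}\ge0$ with disjoint supports, such that $\kappa_{i,m}=1$ on $\Gamma_{i,m}$. For $\Lambda>0$, define the admissible functions
$$u_m(Z)=1+\Lambda\sum_{i=2}^p\kappa_{i,m}(z_i).$$
Let $V=\max_m\sup_{Q^p}|v_m|$, which does not depend on $\Lambda$.

Fix $Z\in\mathcal X$. Each of the $p-1$ rows $z_2,\dots,z_p$ lies in the support of $\kappa_{i,m}$ for at most one $m$. Hence $u_m(Z)=1$ for some $m\in[p]$. For this index, $Z\in G_m$ and $Yv_m/u_m>1/2$.

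For any other index $m'$, there are two cases. If $Z\in G_{m'}$, then $Yv_{m'}/u_{m'}>0$. Otherwise $u_{m'}(Z)>\Lambda$, and $|v_{m'}/u_{m'}|\le V/\Lambda$. Taking $\Lambda>4pV$, we obtain
$$Y\sum_{m=1}^p\frac{v_m}{u_m}>\frac14\quad\text{on }\mathcal X.$$
Proposition 1, applied on the original input set, supplies a predictor within $1/4$ of this sum. That predictor solves the task. ∎

### A.3 Proof of Proposition 1

Write
$$u_m=\sum_{j=1}^J\phi_{mj}(Z^\top\alpha_j),\qquad v_m=\sum_{j=1}^J\psi_{mj}(Z^\top\alpha_j),$$
using zero profiles where needed. Each $u_m$ is bounded away from zero on $\mathcal X$. Replacing $\phi_{mj}$ by $|\phi_{mj}|$ plus a small positive constant thus changes the ratios uniformly little, as does a small perturbation of the directions. In particular, we may assume $\phi_{mj}>0$ everywhere.

**Step 1 - Separating the prompts.** The shared projector must be able to tell which prompt it is computing. Put $\pi(\alpha)=\sum_k\alpha_k\pi_k$. By (A.1), there are $\lambda_1,\lambda_2\in\ker E^\top$ for which the linear forms $\lambda_1^\top\pi(\alpha)$ and $\lambda_2^\top\pi(\alpha)$ are independent.

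After a small perturbation, all $\lambda_1^\top\pi(\alpha_j)$ are nonzero, and the ratios $\lambda_2^\top\pi(\alpha_j)/\lambda_1^\top\pi(\alpha_j)$ are distinct. Rescale the directions so that $\lambda_1^\top\pi(\alpha_j)=1$, absorbing the factors into the profiles.

The input of $g$ for prompt $j$ is
$$y_j(Z)=\pi(\alpha_j)+EZ^\top\alpha_j.$$
The compact sets $y_j(\mathcal X)$ lie in the hyperplane $\lambda_1^\top y=1$. They are pairwise disjoint, because $\lambda_2^\top y$ takes a different constant value on each. Since $E$ is injective, $Z^\top\alpha_j$ is an affine function of $y_j(Z)$.

**Step 2 - Prescribing scores and values.** Fix $c$ as in (A.2), take $c_0=0$, and let $s>0$. By Step 1 and (A.2), there is a continuous map $g_s:\bigcup_jy_j(\mathcal X)\to\mathbb R^d$ such that, for all $m$ and $j$,
$$a_m^\top g_s(y_j(Z))=s+\log\phi_{mj}(Z^\top\alpha_j),\qquad b_m^\top g_s(y_j(Z))=\frac{\psi_{mj}(Z^\top\alpha_j)}{\phi_{mj}(Z^\top\alpha_j)}.$$
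With this projector, the prompts contribute $e^sv_m$ to the numerator of head $m$, and $e^su_m$ to its denominator. The pre-trained experts contribute terms that are bounded on $\mathcal X$ and independent of $s$. The predictor therefore converges uniformly to $\sum_mv_m/u_m$ as $s\to\infty$.

**Step 3 - Passing to a ReLU projector.** Fix $s$. One-hidden-layer ReLU networks with biases approximate $g_s$ uniformly on its compact domain (Leshno et al., 1993). On the hyperplane $\lambda_1^\top y=1$, a hidden bias $b$ equals the linear form $b\lambda_1^\top y$, and the unit $\sigma(\lambda_1^\top y)$ supplies any output bias. These networks can thus be written as in Equation (1). The predictor depends continuously on the prompts, which finishes the proof. ∎

### A.4 Proof of Proposition 2

Let $\phi:\mathbb R^q\to\mathbb R^J$ be smooth. We call a smooth map $\chi$ a *$(k,\varepsilon)$-flat approximation* of $\phi$ on a set if, at every point of that set,
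$$\|\chi-\phi\|<\varepsilon\quad\text{and}\quad\|\partial^\beta\chi\|<\varepsilon\ \text{ for }1\le|\beta|\le k.$$
We use the following case of Theorem 1.2.1 of Eliashberg & Mishachev (2001). It is obtained by applying their theorem to the section $z\mapsto(\phi(z),0,\dots,0)$ of the bundle of $k$-jets.

**Holonomic Approximation Theorem.** *Let $S$ be a compact subcomplex, of dimension less than $q$, of a smooth triangulation of $\mathbb R^q$. Let $k\ge1$ and $\delta,\varepsilon>0$. There are a diffeomorphism $\Phi$ of $\mathbb R^q$ with $\sup_z\|\Phi(z)-z\|<\delta$, and a $(k,\varepsilon)$-flat approximation of $\phi$ on an open neighborhood of $\Phi(S)$.*

**Step 1 - Flat approximation outside disjoint bands.** *Given $\phi,k,\varepsilon$ and $n$, there are pairwise disjoint compact sets $\Gamma_1,\dots,\Gamma_n\subset Q$ and smooth maps $\chi_1,\dots,\chi_n$ on $\mathbb R^q$, such that $\chi_m$ is a $(k,\varepsilon)$-flat approximation of $\phi$ on $Q\setminus\Gamma_m$.*

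Take a cubical grid of mesh $\delta<1$, and keep the cubes that come within distance one of $Q$. Let $S$ be the union of their boundaries. The theorem provides $\Phi$, and a flat approximation $\chi_0$ on a neighborhood $\mathcal U$ of $\Sigma=\Phi(S)$.

The images under $\Phi$ of the open cubes are disjoint open sets of diameter at most $(\sqrt q+2)\delta$. Their union $\Omega$ contains $Q\setminus\Sigma$. On each of these sets, let $\chi_*$ be constant and equal to one of the values that $\phi$ takes there. If $\delta$ was chosen small enough, uniform continuity makes $\chi_*$ a $(k,\varepsilon)$-flat approximation of $\phi$ on $\Omega$.

Put $D(z)=\operatorname{dist}(z,\Sigma)$, and choose $\rho>0$ with $\{D\le2n\rho\}\subset\mathcal U$. Define
$$\Gamma_m=Q\cap\{(2m-1)\rho\le D\le2m\rho\}.$$
Let $\eta_m$ be smooth, with $\eta_m=1$ where $D\le(2m-1)\rho$ and $\eta_m=0$ where $D\ge2m\rho$. Then
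$$\chi_m=\eta_m\chi_0+(1-\eta_m)\chi_*$$
is smooth on $\Omega\cup\{D<\rho\}$, an open neighborhood of $Q$. Near each point of $Q\setminus\Gamma_m$, it coincides with $\chi_0$ or with $\chi_*$. Multiplying by a cutoff equal to one near $Q$ extends it to $\mathbb R^q$.

**Step 2 - Multiplication by a function of one patch.** *Fix $i\in[p]$, $\varepsilon>0$, and finitely many pairs $(\phi_\nu,f_\nu)$, where $\phi_\nu$ is a polynomial on $\mathbb R^q$ and $f_\nu\in\mathcal R$. There are pairwise disjoint compact sets $\Gamma_1,\dots,\Gamma_n\subset Q$ and functions $f_{\nu,m}\in\mathcal R$ such that*
$$|f_{\nu,m}(Z)-\phi_\nu(z_i)f_\nu(Z)|<\varepsilon\quad\text{whenever }Z\in Q^p\text{ and }z_i\notin\Gamma_m.\tag{6}$$

By the Weierstrass theorem and linearity, we may enlarge the family, reduce $\varepsilon$, and assume $f_\nu(Z)=R_\nu(Z^\top\alpha_\nu)$, where $R_\nu$ is a homogeneous polynomial of degree $k_\nu$. For a smooth scalar function $\chi$, put
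$$T_\nu\chi(Z)=\frac1{k_\nu!}\,\frac{d^{k_\nu}}{dt^{k_\nu}}\bigg|_{t=0}(\chi R_\nu)\big(z_i+tZ^\top\alpha_\nu\big).$$
For each $t$, the expression being differentiated is a ridge function of $Z$. Finite differences in $t$ show that $T_\nu\chi$ is a uniform limit on $Q^p$ of elements of $\mathcal R$.

By homogeneity, the coefficient of $t^{k_\nu}$ in $R_\nu(z_i+tZ^\top\alpha_\nu)$ is $f_\nu(Z)$. The Leibniz rule therefore gives
$$T_\nu\chi(Z)=\chi(z_i)f_\nu(Z)+\sum_{1\le|\beta|\le k_\nu}\partial^\beta\chi(z_i)\,C_{\nu,\beta}(Z),\tag{7}$$
where the polynomials $C_{\nu,\beta}$ do not depend on $\chi$.

Apply Step 1 to $\phi=(\phi_\nu)_\nu$, with $k\ge\max_\nu k_\nu$ and tolerance $\varepsilon'$. Let $\chi_{m,\nu}$ be the components of $\chi_m$. When $z_i\notin\Gamma_m$, Equation (7) yields
$$|T_\nu\chi_{m,\nu}(Z)-\phi_\nu(z_i)f_\nu(Z)|\le C\varepsilon',$$
with $C$ independent of $\varepsilon'$. Choose $\varepsilon'$ with $C\varepsilon'<\varepsilon/2$, and then choose $f_{\nu,m}\in\mathcal R$ within $\varepsilon/2$ of $T_\nu\chi_{m,\nu}$. This proves (6).

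**Step 3 - Induction over the patches.** We prove the following for each $i\in[p]$. Every finite family of continuous functions of $(z_1,\dots,z_i)$ has approximants as in Proposition 2, with bands that are common to the family and are imposed only on $z_2,\dots,z_i$.

For $i=1$, the functions are ridge functions and approximate themselves. Let $i\ge2$. Approximate each member of the family within $\varepsilon/3$ by a sum of at most $J$ terms
$$\phi_\nu(z_i)\,h_\nu(z_1,\dots,z_{i-1}),$$
where the $\phi_\nu$ and $h_\nu$ are polynomials and $|\phi_\nu|\le1$ on $Q$.

The induction hypothesis, applied to all the $h_\nu$ with tolerance $\varepsilon/(3J)$, gives bands for the earlier patches and approximants $v_{\nu,m}\in\mathcal R$. Apply Step 2, with the same tolerance, to all pairs $(\phi_\nu,v_{\nu,m})$ at once. Call the resulting bands $\Gamma_{i,1},\dots,\Gamma_{i,n}$.

For the pair $(\phi_\nu,v_{\nu,m})$, keep the approximant that is valid outside $\Gamma_{i,m}$. Summing over $\nu$ gives an element of $\mathcal R$ whose error is less than $\varepsilon$ whenever $z_2,\dots,z_i$ avoid their $m$-th bands. The case $i=p$ is the proposition. ∎

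### A.5 Proof of Theorem 3

Let $\xi\in\mathbb R^2$ hold the first coordinates of $z_1$ and $z_2$, and set all other entries of $Z$ to zero. Put $J=N_p+2$. On this plane, only two pre-trained experts and the $N_p$ adaptive experts can be nonconstant. Each predictor therefore has a tuple of unit vectors $\omega=(\omega_1,\dots,\omega_J)$ with the following property. Every $u_m$ and $v_m$ is a sum of $J$ functions, of which the $j$-th is invariant under translation along $\omega_j$.

**Step 1 - An unattainable sign pattern.** For $\iota\in[n]^J$, define
$$\xi_\omega(\iota)=\sum_{j=1}^J\iota_j(2n)^j\omega_j.$$
Considering the largest index at which two tuples $\iota$ differ shows that these points are at least one apart.

On any translate of this configuration, the $j$-th summand of $u_m$ or $v_m$ does not depend on $\iota_j$. By Equation (4), the $n^J$ values of $UF$ are thus polynomials of degree $M$ in $s=2MJn^{J-1}$ variables. These polynomials are the same for every $\omega$ and every translate.

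By Warren (1968), $n'\ge s$ real polynomials of degree at most $M$ in $s$ variables attain at most $(4eMn'/s)^s$ strict sign patterns. Here the bound is
$$(2en/J)^{2MJn^{J-1}},$$
which is less than $2^{n^J}$ for large $n$. Fix such an $n$, and a pattern $Y:[n]^J\to\{\pm1\}$ that is never attained.

**Step 2 - One task for all directions.** By compactness, there is a finite set $\mathcal N$ of tuples such that every $\omega$ has some $\omega'\in\mathcal N$ with
$$\max_\iota\|\xi_\omega(\iota)-\xi_{\omega'}(\iota)\|\le1/3.$$
For each $\omega'\in\mathcal N$, assign the label $Y(\iota)$ to the closed disc of radius $1/3$ about $\xi_{\omega'}(\iota)$. Translate these finitely many families of discs far apart.

This defines a task of order at most two. For every $\omega$, it contains a translate of the configuration $\xi_\omega$ with labels $Y$. By Step 1, no predictor solves it. ∎

## B Additional Theoretical Results

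The positive statements in this appendix assume (A.1) and (A.2).

**Uniform Approximation.** A number of heads depending only on $p$ also suffices for regression.

**Proposition 3.** *If $M\ge\binom p2+1$, every continuous function of $A^\top Z$, with $A\in\mathbb R^{N\times p}$, is a uniform limit of predictors on each compact set.*

*Proof.* As before, work with a target $h$ on $Q^p$. Apply Proposition 2 with $n=p$. For $i=2,\dots,p$, choose a continuous function $\theta_i=\theta_i(z_i)\in[1,p]$ that equals $m$ on $\Gamma_{i,m}$. Put
$$\gamma_m=\frac{\prod_{i=2}^p(\theta_i-m)}{\prod_{m'\in[p]\setminus\{m\}}(m'-m)},\qquad m\in[p].$$
Interpolating $t\mapsto\prod_i(\theta_i-t)$ at $1,\dots,p$ and comparing leading coefficients gives $\sum_m\gamma_m=1$. Also, $\gamma_m=0$ outside $G_m$, and $|\gamma_m|\le p^{p-1}$. Hence
$$\Big|\sum_m\gamma_mv_m-h\Big|\le p^p\varepsilon.$$

Each $\gamma_m$ is a linear combination of the elementary symmetric polynomials $e_0(\theta),\dots,e_{p-1}(\theta)$. Define
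$$L(t)=\sum_{l=1}^{p-1}\frac{(-t)^{l-1}}{l}\sum_{i=2}^p\theta_i^l\in\mathcal R.$$
Since $\prod_i(1+t\theta_i)=\exp(tL(t))+O(t^p)$, we have
$$e_k(\theta)=\sum_{a=0}^k\frac1{a!}\,[s^at^{k-a}]\,\frac1{1-sL(t)},\qquad k\le p-1.$$
By forward differences with step $\tau\to0$, each $e_k(\theta)$ is a uniform limit of linear combinations of the functions $1/(1-a\tau L(b\tau))$, with integers $a,b\ge0$ and $a+b\le p-1$.

The denominators with $a=0$ all equal one, and there are $\binom p2$ others. All are admissible for small $\tau$. Collect the numerators over each denominator and apply Proposition 1. ∎

**An Explicit Determinant Construction.** For the orientation task, the prompt length can be bounded.

**Proposition 4.** *If $p\le\min(M,N,q)$, the leading $p\times p$ minor of $Z$ is a uniform limit, on each compact set, of predictors with $N_p=\binom{2p-1}{p}$ prompts.*

*Proof.* Write $Z$ for the leading block. Let $H_k(Z)$ be the trace of the operator $f\mapsto f(Z^\top\cdot)$ on homogeneous polynomials of degree $k$ in $p$ variables. MacMahon's identity (MacMahon, 1915) states that
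$$\sum_{k\ge0}t^kH_k(Z)=\frac1{\det(I-tZ)}.$$

In the hyperplane where the first coordinate is one, choose $J=\binom{2p-1}p$ points $\alpha_j$ whose values determine every polynomial of degree at most $p$ on that hyperplane. For each $k\le p$, there are homogeneous polynomials $f_{k,j}$ of degree $k$ such that $f=\sum_jf(\alpha_j)f_{k,j}$ for every homogeneous $f$ of degree $k$. Taking the trace gives
$$H_k(Z)=\sum_{j=1}^Jf_{k,j}(Z^\top\alpha_j).$$

Thus $u_t=\sum_{k=0}^pt^kH_k$ uses only $J$ directions. It is admissible for small $t$, as we see by dividing its constant term equally among them. Since $1/u_t=\det(I-tZ)+O(t^{p+1})$,
$$\frac1{p!\,\tau^p}\sum_{m=0}^p(-1)^m\binom pm\frac1{u_{m\tau}}\longrightarrow\det Z\qquad(\tau\to0),$$
uniformly on compact sets. The term $m=0$ is constant and goes into $c_0$. Proposition 1 realizes the other terms with $p$ heads and $J$ prompts. ∎

**Average Error.** Theorem 1 concerns correctness on every input. Its average-case form depends on the range of the attention scores.

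**Proposition 5.** *(i) For every task, every probability measure on $\mathcal X$ and every $M\ge1$, there are predictors with arbitrarily small classification error.*

*(ii) Consider the orientation task of size $p>M$ under Haar measure. If the scores in each head stay in an interval of length $B$ on this task, then $\mathbb E\max(0,1-YF)\ge e^{-MB}$.*

*Proof.* For (i), let the task have order at most $p$, and choose $h$ as in Appendix A.2. Apply Proposition 2 with $\varepsilon=1/2$ and $n$ large. Each input misses at most $p-1$ of the sets $G_m$, so some $G_m$ has probability at least $1-(p-1)/n$. Realize the corresponding $v_m$ within $1/2$ by Proposition 1, using the denominator one.

For (ii), Equation (5) gives $\mathbb E[U(1-YF)]=\mathbb EU$. Hence
$$(\max U)\,\mathbb E\max(0,1-YF)\ge\min U.$$
The bound on the scores implies $\max U\le e^{MB}\min U$. ∎

## C Related Work

**Expressiveness of Prompting.** Wang et al. (2023) and Petrov et al. (2024a,b) prove both limitations and universality results for static prompts, with specially constructed weights in the universal case. Hsu & Lai (2026) obtain universality for a single random head when the whole input is carried by the query token. Here the query is constant and the input is spread over the patches, which is the setting of Theorem 3. The score shift in Appendix A.3, which suppresses the pre-trained experts, is the device that Hsu & Lai call logit shifting.

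**Head Complexity.** Clearing softmax denominators to limit the degree of interaction is used by Kozachinskiy et al. (2026) and Hsu (2026). Hsu & Xu (2026) and Rajaraman et al. (2026) obtain the exact head count for parity. Viswanathan et al. (2026) treat all symmetric Boolean functions, using partial fractions for the upper bound. Our Equation (4) uses the same clearing step. In the parity argument, each product then misses an input position. Token-wise projectors remove that property, and our proof uses a missed direction in token space and the reflection it defines.

**Ridge Functions and Superpositions.** That $\mathcal R$ is not dense when $N,q\ge2$ follows from the criterion of Lin & Pinkus (1993), because $2\times2$ minors vanish on rank-one matrices. The planar identity in Section 3 is a case of Ásgeirsson's (1937) mean value theorem for the ultrahyperbolic equation studied by John (1938). The use of several covers, such that each coordinate spoils at most one, is due to Kolmogorov (1957) and Ostrand (1965). Applied coordinate by coordinate, it would give a head count that grows with the patch dimension $q$. Combining holonomic approximation with Equation (7) lets an entire patch spoil only one cover, which is why the upper and lower bounds meet.
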